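# An Integer Staircase Bounds the Perturbations That Local Intrinsic Dimensionality Can Miss

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses based on local intrinsic dimensionality (LID) accept an input when its LID is at most a threshold $\lambda$. A perturbed input need not be typical of the data, so an adversary may aim at any accepted point. In this paper, we ask how large the set of accepted points can be. A classical covering argument bounds its dimension by $\lambda$. We prove that, for every data distribution on $\mathbb R^d$, its packing dimension is at most the integer part $\lfloor\lambda\rfloor$. This bound and monotonicity in $\lambda$ are the only constraints for $0<\lambda<d$. Moreover, the points at which LID exists and differs from $d$ form a set of dimension at most $d-1$. These results extend Marstrand's density theorem from typical points to all points. If neighborhoods follow a power law only up to a tolerance $\varepsilon$, the bound becomes $\lfloor\lambda\rfloor+O(1/\ln(1/\varepsilon))$. This version holds over finite ranges of scales and applies to the maximum likelihood estimator on any finite data set. An iterated helix shows that the logarithmic rate is optimal.

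## 1 Introduction

Many defenses against adversarial machine learning inspect the neighborhood of an input before passing it to a model. A popular statistic for this purpose is Local Intrinsic Dimensionality (LID), the exponent with which the mass of a small ball grows with its radius (Houle, 2017). Adversarial samples tend to have larger LID estimates than benign ones (Ma et al., 2018).

Weerasinghe et al. (2021) sought to explain this tendency. They moved a benign point $\mathbf a$ to a position $\mathbf b$, assumed that $\mathrm{LID}(\mathbf b)$ exists, and bounded it using the masses of two balls centered at $\mathbf b$. In this setup LID is evaluated at a location chosen by the adversary. That location may lie in a set of probability zero, where theorems about typical data points do not apply.

We therefore ask how much freedom the adversary has in choosing $\mathbf b$ if $\mathrm{LID}(\mathbf b)$ is to exist and stay below a threshold. We call
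$$\mathcal B_\lambda=\{\mathbf b\in\mathbb R^d:\ \mathrm{LID}(\mathbf b)\text{ exists and is at most }\lambda\}$$
the *blind set* of the threshold $\lambda$. LID can take any positive real value, so one might expect the largest possible dimension of $\mathcal B_\lambda$ to grow continuously with $\lambda$. We show that it grows in integer steps. For example, a threshold of $10.9$ leaves the adversary at most ten dimensions, the same as a threshold of $10$.

Our contributions are the following.

1. For every distribution, $\mathcal B_\lambda$ has packing dimension at most $\lfloor\lambda\rfloor$, and it is countable if $\lambda<1$. The set where LID exists and differs from $d$ has packing dimension at most $d-1$ (Theorem 2).
2. The bound is stable. With tolerance $\varepsilon$ and a finite range of scales, the exponent increases by $O(1/\ln(1/\varepsilon))$ (Theorem 1). This covers the usual estimator on arbitrary finite data sets (Corollary 1).
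3. We determine all functions $\lambda\mapsto\dim\mathcal B_\lambda$ that occur on $(0,d)$ (Theorem 3).
4. The rate $1/\ln(1/\varepsilon)$ is optimal for all non-integer thresholds between $1$ and $d-2$ (Theorem 4).

## 2 Literature Review

### 2.1 LID in Adversarial Machine Learning

Houle (2017) developed LID within extreme value theory, and Amsaleg et al. (2015) studied its estimators. Ma et al. (2018) built a detector from LID estimates, which Athalye et al. (2018) circumvented experimentally. Amsaleg et al. (2020) related LID to the perturbation needed to change the rank of a neighbor. Their analysis, like that of Weerasinghe et al. (2021), concerns one location at a time and assumes that LID is continuous there. If continuity is imposed throughout a cube, it forces the local dimension to equal $d$ on that cube (Buczolich and Seuret, 2014; see Seuret, 2020, Lemma 3). We make no continuity assumption.

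### 2.2 Local Dimensions and Densities of Measures

The set where the local dimension $\lim_{r\to0}\ln\mu(B(\mathbf b,r))/\ln r$ is at most $\lambda$ has dimension at most $\lambda$. Self-similar measures attain this bound for non-integer $\lambda$, and very general spectra below it can be realized (Barral, 2015; Seuret, 2020). LID equals the local dimension whenever it exists, so $\dim\mathcal B_\lambda\le\lambda$. To our knowledge, this was the best general bound.

Marstrand (1964) proved that if $\mu(B(\mathbf b,r))/r^\alpha$ has a positive finite limit on a set of *positive $\mu$-measure*, then $\alpha$ is an integer. Preiss (1987) proved rectifiability in this setting and also studied convergent ratios of ball masses. The integrality of LID at typical points is thus classical. Finer results concern the supports of measures whose ball masses are controlled at every point of the support (David et al., 2001; Badger and Lewis, 2015). Del Nin (2021) and De Masi (2025) do treat exceptional points of arbitrary functions and measures, but they require a unique blow-up. That hypothesis controls the directions in which the mass lies, whereas LID sees only distances.

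The work closest to ours in method is that of Kirchheim and Preiss (2002). They used Gaussian convolutions to show that the support of a uniformly distributed measure is an analytic variety, and deduced Marstrand's theorem. We borrow this device, as well as the use of second moments from Preiss (1987). Iterating a one-step covering bound follows Mattila and Vuorinen (1990) and Badger and Lewis (2015). Our set may carry no mass and satisfies its equations only approximately. We handle this by an induction over smooth patches, together with a lemma that excludes parallel sheets.

## 3 Theoretical Overview of LID

Let $\mu$ be a finite Borel measure on $\mathbb R^d$, such as a data distribution or the counting measure of a data set. Write $F_{\mathbf b}(r)=\mu(B(\mathbf b,r))$, where balls are closed and Euclidean.

**Definition 1 (Local Intrinsic Dimensionality).** We write $\mathrm{LID}(\mathbf b)=\alpha\in[0,\infty)$ if $F_{\mathbf b}$ is positive on $(0,\infty)$ and
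$$\lim_{r\to0}F_{\mathbf b}(tr)/F_{\mathbf b}(r)=t^\alpha\qquad\text{for every }t>0 .$$

Houle (2017) requires $F_{\mathbf b}$ to be continuously differentiable for small $r>0$, with $rF_{\mathbf b}'(r)/F_{\mathbf b}(r)\to\alpha$. We call this the *strict sense*. It implies Definition 1 by integration, so our upper bounds hold for both notions.

The bounds of Weerasinghe et al. (2021) place $F_{\mathbf b}(tr)/F_{\mathbf b}(r)$ between $(t-\eta)^{\alpha}$ and $(t+\eta)^\alpha$. There $\eta$ is small, and $r$ and $tr$ are the distances from $\mathbf b$ to $\mathbf a$ and to a reference point. The next definition asks for a bound of this kind over a range of distances.

**Definition 2 (Regular point).** A point $\mathbf b$ is *$(\alpha,\varepsilon)$-regular* on an interval $J\subset(0,\infty)$ if $F_{\mathbf b}>0$ on $J$ and
$$\Big|\ln\frac{F_{\mathbf b}(r')}{F_{\mathbf b}(r)}-\alpha\ln\frac{r'}r\Big|\le\varepsilon\qquad\text{for all }r,r'\in J\text{ with }r\le r'\le2r .$$

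We use two simple facts.

- **(R1)** If $\mathrm{LID}(\mathbf b)=\alpha$, then for each $\varepsilon>0$ the point $\mathbf b$ is $(\alpha,\varepsilon)$-regular on some interval $(0,R]$. Indeed, monotone functions that converge pointwise to a continuous function on $[1,2]$ converge uniformly.
- **(R2)** An $(\alpha,\varepsilon)$-regular point is $(\alpha',2\varepsilon)$-regular whenever $|\alpha-\alpha'|\le\varepsilon$.

**Definition 3 (Estimation of LID; Amsaleg et al., 2015).** If $0<r_1\le r_2\le\cdots$ are the distances from $\mathbf b$ to the points of a data set, then
$$\widehat{\mathrm{LID}}_k(\mathbf b)=\Big(\frac1k\sum_{i=1}^k\ln\frac{r_k}{r_i}\Big)^{-1}.$$

## 4 Adversarial Perturbations and Regular Points

### 4.1 Problem Setup and Notation

| Symbol | Meaning |
|---|---|
| $\mathbf b$ | A possible position of the perturbed point. |
| $\mathcal N(E,\rho)$ | The least number of balls of radius $\rho$ that cover $E$. |
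| $\dim_H,\ \dim_P$ | Hausdorff and packing dimension, taken to be $0$ for the empty set. |
| $c,\ C$ | Positive constants that may change from line to line and never depend on $\mu$. |

We recall that $\dim_H\le\dim_P$. Also, a countable union of sets of upper box dimension at most $s$ has packing dimension at most $s$ (Falconer, 2004).

We consider a low and a high range of exponents $\alpha$, each with an associated integer $j$:

- **(L)** $0\le\alpha\le\lambda<d$, with $j=\lfloor\lambda\rfloor$.
- **(H)** $d<\lambda_0\le\alpha\le\lambda$, with $j=d-1$.

In Sections 4 and 5, constants may depend on $d$, $\lambda$ and $\lambda_0$, and $\varepsilon$ is small in terms of these parameters.

### 4.2 Two Constraints on Regular Points

The first lemma shows that regular points nearly solve a smooth equation that is strictly concave in all but $j$ directions. This is the source of the integer part.

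**Lemma 1.** *Assume (L) or (H). Let $E\subset B(0,1)$ consist of points that are $(\alpha,\varepsilon)$-regular on $[\varepsilon^2,\varepsilon^{-2}]$. For each $\mathbf b\in E$ and $s\in[\varepsilon,1]$ there is a smooth function $f$ such that:*

1. *$|D^if|\le Cs^{-i}$ on $B(\mathbf b,s)$ for $i=1,2,3$;*
2. *$|f|\le C\sqrt\varepsilon$ on $E\cap B(\mathbf b,s)$;*
3. *every subspace $V\subset\mathbb R^d$ of dimension $k>j$ contains a subspace of dimension $k-j$ on which $D^2f(\mathbf b)(w,w)\le-cs^{-2}|w|^2$.*

*Proof.* Let $\mu'$ be the restriction of $\mu$ to $B(0,\varepsilon^{-2}/2)$, and put
$$u(x,\sigma)=\int e^{-|x-z|^2/2\sigma^2}\,d\mu'(z)=\int_0^\infty\mu'(B(x,\sigma t))\,te^{-t^2/2}\,dt .$$
Let $\mathbf p\in E$ and $\sigma\in[\varepsilon,8/\varepsilon]$. The mass $\mu'(B(\mathbf p,\sigma t))$ equals $F_{\mathbf p}(\sigma t)$ for $t\le\varepsilon^{-1/2}$. For all $t\ge1$ it is at most $F_{\mathbf p}(\min\{\sigma t,\varepsilon^{-2}\})\le Ct^{\lambda+1}F_{\mathbf p}(\sigma)$. Hence $u(\mathbf p,\sigma)$ is comparable to $F_{\mathbf p}(\sigma)$, and restricting the last integral to $t\in[\varepsilon,\varepsilon^{-1/2}]$ changes it by a factor $1+O(\varepsilon)$. Applying regularity on this range gives
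$$u(\mathbf p,2\sigma)=2^\alpha(1+O(\varepsilon))\,u(\mathbf p,\sigma)\qquad(\varepsilon\le\sigma\le4/\varepsilon).\tag{1}$$
For $x\in B(\mathbf p,\sigma)$ and $i\le3$, the $i$-th derivative of the kernel is bounded by $C\sigma^{-i}e^{-|\mathbf p-z|^2/4\sigma^2}$. Therefore
$$|D_x^iu(x,\sigma)|\le C\sigma^{-i}u(\mathbf p,\sigma).\tag{2}$$

By (1) and the mean value theorem, some $\sigma\in[s,2s]$ satisfies $\sigma\,\partial_\sigma\ln u(\mathbf b,\sigma)=\alpha+O(\varepsilon)$. Fix this $\sigma$ and set $f(x)=u(x,\sigma)/u(\mathbf b,\sigma)-1$. Property 1 follows from (2).

Next let $\mathbf p\in E\cap B(\mathbf b,s)$, and choose $m$ with $1/\varepsilon\le2^m<2/\varepsilon$. By (2), $u(\mathbf p,2^m\sigma)/u(\mathbf b,2^m\sigma)=1+O(\varepsilon)$. Applying (1) $m$ times at both points gives $f(\mathbf p)=O(m\varepsilon)$, which proves property 2.

Finally, differentiation gives $\sigma^2D^2f(\mathbf b)=M-I$, where
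$$M=\frac1{\sigma^2u(\mathbf b,\sigma)}\int(z-\mathbf b)(z-\mathbf b)^{\mathsf T}e^{-|z-\mathbf b|^2/2\sigma^2}\,d\mu'(z).$$
The matrix $M$ is positive semidefinite, with trace $\sigma\,\partial_\sigma\ln u(\mathbf b,\sigma)=\alpha+O(\varepsilon)$. In case (L), the $(j+1)$-th largest eigenvalue of its compression to $V$ is at most $(\lambda+C\varepsilon)/(j+1)\le1-c$. The last $k-j$ eigenvectors span the required subspace. In case (H), we have $V=\mathbb R^d$, and $M$ has an eigenvalue of at least $(\lambda_0-C\varepsilon)/d\ge1+c$. We then replace $f$ by $-f$. ∎

The second lemma shows that if regular points nearly fill a piece of a $j$-plane, then no regular point lies off that plane at a comparable distance. For $j=0$, a plane and a ball in it are both a single point.

**Lemma 2.** *Assume (L). For every $K\ge1$ there is $\tau>0$, independent of $\mu$ and $\alpha$, for which the following configuration is impossible:*

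- *$E$ consists of points that are $(\alpha,\tau)$-regular on $[\tau,1/\tau]$;*
- *$\mathbf b\in E$ is at distance at least $1/K$ from an affine $j$-plane $P$;*
- *$U\subset B(\mathbf b,K)$ is a ball of $P$ of radius $1/K$, and every point of $U$ is within $\tau$ of $E$.*

*Proof.* Suppose such configurations exist with $\tau_n\to0$. Translate and normalize so that $\mathbf b_n=0$ and $\mu_n(B(0,1))=1$. Along a subsequence, $\alpha_n\to\alpha\le\lambda$, $P_n\to P$ and $U_n\to U$. Then $\mu_n(B(0,r))\to r^\alpha$ for every $r>0$. We may therefore assume that $\mu_n$ converges vaguely to a Radon measure $\mu_\infty$, with $\mu_\infty(B(0,r))=r^\alpha$.

Each $x\in U$ is a limit of points of $E_n$. The same reasoning gives $\mu_\infty(B(x,r))=c(x)r^\alpha$ for all $r>0$. Letting $r\to\infty$ shows that $c(x)=1$. Thus
$$\int e^{-t|x-z|^2}\,d\mu_\infty(z)=c_1t^{-\alpha/2}\qquad(t>0)$$
for $x\in U$. The left side is real analytic in $x$, so the identity holds for all $x\in P$.

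Let $\pi$ be the orthogonal projection onto $P$, and let $m_t$ be the image under $\pi$ of $e^{-t\operatorname{dist}(z,P)^2}d\mu_\infty(z)$. The identity says that the convolution of $m_t$ with a Gaussian on $P$ is constant. In particular, $m_t$ is tempered. The Fourier transform of a Gaussian has no zeros, so $m_t$ equals $c_2t^{-(\alpha-j)/2}$ times Lebesgue measure on $P$, with $c_2>0$.

Since $m_t$ is nonincreasing in $t$, we have $\alpha\ge j$. Uniqueness of Laplace transforms now gives, for every ball $I$ of $P$ and every $y>0$,
$$\mu_\infty\{z:\ \pi z\in I,\ \operatorname{dist}(z,P)\le y\}=c_3|I|\,y^{\alpha-j}.$$
Put $y_0=\operatorname{dist}(0,P)>0$. As $r\to0$,
$$r^\alpha=\mu_\infty(B(0,r))\le Cr^j\big((y_0+r)^{\alpha-j}-(y_0-2r)^{\alpha-j}\big)=O(r^{j+1}).$$
This contradicts $\alpha<j+1$. ∎

## 5 Theoretical Bounds on the Blind Set

We first show that regular points can be covered as efficiently as a $j$-dimensional surface, down to a scale that is a fixed power of $\varepsilon$.

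**Lemma 3.** *Let $E$ be as in Lemma 1, and let $\delta=\varepsilon^{1/(2d+4)}$. Put $\Lambda=1$ in case (L) and $\Lambda=\ln(1/\delta)$ in case (H). Then $\mathcal N(E,\delta)\le C\Lambda\delta^{-j}$.*

*Proof.* A *$k$-patch of size $r$ and constant $H$* is a $C^3$ map $\varphi$ from the ball $B(0,2)\subset\mathbb R^k$ to $\mathbb R^d$ such that
$$|D^i\varphi|\le Hr\quad(i=1,2,3),\qquad|D\varphi(v)w|\ge r|w|/H .$$
A $0$-patch is a point. The patch *carries* $A\subset E$ if each $\mathbf b\in A$ has a parameter $v(\mathbf b)\in B(0,1)$ with $|\mathbf b-\varphi(v(\mathbf b))|\le H\delta^{k+2}$. We prove the following by induction on $k=j,\dots,d$.

> **Claim.** Fix $H\ge1$, and let $\delta$ be small in terms of $H$. If $A\subset E$ is carried by a $k$-patch of size $r\in[\delta,1]$ and constant $H$, then $\mathcal N(A,\delta)\le C(H)\,\Lambda^{k-j}(r/\delta)^j$.

The lemma is the case $k=d$, with $\varphi$ the identity. The case $k=j$ holds because $\varphi$ is $Hr$-Lipschitz. Now let $k>j$, and allow constants to depend on $H$.

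**Step 1: Local coordinates.** Split $A$ into boundedly many parts. It then suffices to treat the case in which all parameters lie within a small constant $c_1$ of $v_0=v(\mathbf b_0)$, for some $\mathbf b_0\in A$. We choose $c_1$ at the end of this step.

Apply Lemma 1 at $\mathbf b_0$ with $s=c_0r$, taking $V$ to be the range of $D\varphi(v_0)$. Let $W\subset\mathbb R^k$ be the preimage of the resulting subspace. We have $|\varphi(v_0)-\mathbf b_0|/s\to0$ as $\delta\to0$. The chain rule therefore gives, for $w\in W$,
$$D^2(f\circ\varphi)(v_0)(w,w)\le\Big(-\frac{c}{H^2c_0^2}+\frac{CH}{c_0}\Big)|w|^2,$$
where $c$ and $C$ do not depend on $c_0$. Fix $c_0$ so that the bracket is at most $-1$.

Let $h$ be a small constant multiple of $f\circ\varphi$. On a ball $B_0$ of constant radius about $v_0$, we then have $|Dh|\le1$ and $|D^2h|,|D^3h|\le C$. Also $D^2h(v_0)\le-c$ on $W$. Since $\sqrt\varepsilon=\delta^{d+2}$, properties 1 and 2 give
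$$|h(v(\mathbf b))|\le C\delta^{k+2}/r\qquad\text{whenever }v(\mathbf b)\in B_0.\tag{3}$$

Write $v=(v',v'')\in W^\perp\times W\cong\mathbb R^j\times\mathbb R^{k-j}$, and define $\Psi(v)=(v',\nabla_{v''}h(v))$. The matrix $D\Psi(v_0)$ is block triangular with bounded inverse, and $D^2\Psi$ is bounded. So $\Psi$ has a local inverse, with bounded first and second derivatives, on a ball $Y$ of constant radius about $\Psi(v_0)$. Choose $c_1$ so that $B(v_0,2c_1)\subset\Psi^{-1}(Y)\subset B_0$. For $\mathbf b\in A$ put
$$y(\mathbf b)=(y'(\mathbf b),y''(\mathbf b))=\Psi(v(\mathbf b)).$$
Both components have norm at most $1$.

**Step 2: Counting cubes.** For $i\ge0$, let $\mathcal D_i$ be the family of dyadic cubes of $\mathbb R^j$ of side $2^{-i}$ that contain $y'(\mathbf b)$ for some $\mathbf b\in A$ with $|y''(\mathbf b)|\le2^{-i}$. Let $\mathcal W_i\subset\mathcal D_i$ consist of the cubes for which $\mathbf b$ can be chosen with $2^{-i-1}<|y''(\mathbf b)|\le2^{-i}$. For $j=0$ there is a single dyadic cube at each level. The numbers $n_i=2^{-ij}\#\mathcal D_i$ are nonincreasing, and $n_0\le C$.

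Let $m$ be the largest integer with $2^{-m}r\ge\delta$. We show that
$$\sum_{i<m}2^{-ij}\#\mathcal W_i\le C\Lambda.\tag{4}$$
In case (H), the sum is at most $mn_0$, which suffices.

In case (L), let $l$ be a large constant. Take $l\le i<m$ and $I\in\mathcal W_i$, with witness $\mathbf b$, and put $\gamma=2^{-i}$. Suppose that all $2^{lj}$ subcubes of $I$ at level $i+l$ belong to $\mathcal D_{i+l}$.

Let $L$ be the first-order Taylor polynomial of $\varphi\circ\Psi^{-1}$ at $y(\mathbf b)$. The singular values of its linear part lie between $cr$ and $Cr$. For each $y'\in I$ there is $\mathbf p\in A$ with $|y(\mathbf p)-(y',0)|\le C2^{-l}\gamma$. Using $r\gamma\ge\delta$ and $\gamma\le2^{-l}$, we obtain
$$|\mathbf p-L(y',0)|\le H\delta^{k+2}+Cr\gamma^2+Cr2^{-l}\gamma\le Cr\gamma(\delta+2^{-l}).$$
On the other hand, $\mathbf b$ is at distance at least $cr\gamma$ from the plane $P=L(\mathbb R^j\times\{0\})$. The set $L(I\times\{0\})$ lies within $Cr\gamma$ of $\mathbf b$ and contains a ball of $P$ of radius $cr\gamma$.

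Dilate by $1/(r\gamma)$. The points of $E$ are then regular on $[\varepsilon,1/\varepsilon]$, and we have the configuration of Lemma 2 with $K$ independent of $l$. This is a contradiction if $l$ is large and $\delta$ is small.

Thus each cube of $\mathcal W_i$ has a subcube missing from $\mathcal D_{i+l}$, and
$$2^{-lj}\,2^{-ij}\#\mathcal W_i\le n_i-n_{i+l}\qquad(l\le i<m).$$
The right sides sum to at most $ln_0$. The terms of (4) with $i<l$ also sum to at most $ln_0$. This proves (4).

**Step 3: Lowering the dimension.** For $i<m$, $\gamma=2^{-i}$ and $I\in\mathcal W_i$, let
$$A_I=\{\mathbf b\in A:\ y'(\mathbf b)\in I,\ \gamma/2<|y''(\mathbf b)|\le\gamma\}.$$
Its parameters form a set of diameter at most $C\gamma$. Split $A_I$ into boundedly many parts, each with parameters within $c_2\gamma$ of some $v_1=v(\mathbf b_1)$, where $\mathbf b_1\in A_I$. We have $|Dh(v_1)|>\gamma/2$. Hence the function
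$$g(w)=\frac{h(v_1+\gamma w)-h(v_1)}{\gamma\,|Dh(v_1)|}$$
satisfies $g(0)=0$, $|Dg(0)|=1$ and $|D^2g|,|D^3g|\le C$ on a ball of constant radius.

Use orthogonal coordinates $w=(\xi,w_k)$ whose last axis is $\nabla g(0)$. For a small constant $c_2$, the implicit function theorem gives a function $\zeta$ on $\{|\xi|\le2c_2\}$, with three bounded derivatives, such that
$$\zeta(0)=0,\qquad g(\xi,\zeta(\xi))=0,\qquad|w_k-\zeta(\xi)|\le2|g(w)|\ \text{ for }|w|\le c_2 .$$
The map $\xi\mapsto\varphi\big(v_1+\gamma(c_2\xi,\zeta(c_2\xi))\big)$ is a $(k-1)$-patch of size $r\gamma\in[\delta,1]$ and constant $C$.

By (3), $|g|\le C\delta^{k+2}/(r\gamma^2)$ at the rescaled parameters of our part. Since $\gamma\ge\delta$, its points lie within $C\delta^{k+2}/\gamma\le C\delta^{k+1}$ of the image of the unit ball under the new patch. So the new patch carries the part, and the induction hypothesis gives
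$$\mathcal N(A_I,\delta)\le C\Lambda^{k-1-j}\,2^{-ij}(r/\delta)^j .$$
By (4), all the sets $A_I$ together need at most $C\Lambda^{k-j}(r/\delta)^j$ balls.

The remaining points have $|y''|\le2^{-m}$. They form $\#\mathcal D_m\le C(r/\delta)^j$ sets of diameter at most $C\delta$. This proves the claim. ∎

**Theorem 1.** *Let $0\le\lambda<d$. There are $C,\varepsilon_0>0$, depending only on $d$ and $\lambda$, with the following property. Let $\mu$ be any finite measure, $0<\varepsilon<\varepsilon_0$ and $0<\rho<R$. Let $E$ be the set of points in a given ball of radius $R$ that are $(\alpha,\varepsilon)$-regular on $[\rho,R]$ for some $\alpha\in[0,\lambda]$. Then*
$$\mathcal N(E,\rho)\le\varepsilon^{-C}\,(R/\rho)^{\lfloor\lambda\rfloor+C/\ln(1/\varepsilon)}.\tag{5}$$
*If $\alpha$ ranges instead over $[\lambda_0,\lambda]\subset(d,\infty)$, the same bound holds with exponent $d-1+C\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$, where the constants also depend on $\lambda_0$.*

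*Proof.* By (R2), we may fix $\alpha$ at the cost of doubling $\varepsilon$ and multiplying the bound by $C/\varepsilon$.

Put $r_i=\delta^i\varepsilon^2R$, and let $m\ge0$ be the first index with $r_m<\varepsilon^{-2}\rho$. Cover $E$ by $C\varepsilon^{-2d}$ balls of radius $r_0$. For $i<m$ we have $[\varepsilon^2r_i,\varepsilon^{-2}r_i]\subset[\rho,R]$. Lemma 3, rescaled, therefore covers the part of $E$ in any ball of radius $r_i$ by $C\Lambda\delta^{-j}$ balls of radius $r_{i+1}$. Finally, a ball of radius $r_m$ is covered by $C\varepsilon^{-2d}$ balls of radius $\rho$.

If $m\ge1$, then $r_m\ge\delta\varepsilon^{-2}\rho\ge\rho$. So $\delta^{-m}\le R/\rho$ in all cases, and
$$\mathcal N(E,\rho)\le C\varepsilon^{-4d}(C\Lambda\delta^{-j})^m\le C\varepsilon^{-4d}(R/\rho)^{j+\ln(C\Lambda)/\ln(1/\delta)}.\qquad∎$$

Letting the tolerance tend to zero gives the staircase.

**Theorem 2.** *The following hold for every finite Borel measure on $\mathbb R^d$.*

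1. *For $j=0,\dots,d-1$, the set where LID exists and is less than $j+1$ has packing dimension at most $j$. In particular, $\dim_P\mathcal B_\lambda\le\lfloor\lambda\rfloor$.*
2. *The set where LID exists and differs from $d$ has packing dimension at most $d-1$.*
3. *The set where LID exists and is less than $1$ is countable.*

*Proof.* Fix $\lambda\in[j,j+1)$ and a small $\varepsilon$. By (R1), $\mathcal B_\lambda$ is a countable union of sets, each of which lies in a ball of some radius $1/n$ and consists of points regular on $(0,1/n]$. By Theorem 1, each such set has upper box dimension at most $j+C/\ln(1/\varepsilon)$. Letting $\varepsilon\to0$ gives $\dim_P\mathcal B_\lambda\le j$. A countable union over $\lambda\uparrow j+1$ proves part 1.

Part 2 follows from part 1 with $j=d-1$, together with the same argument for the ranges $[d+1/n,d+n]$.

For part 3, fix $\lambda<1$ and take $\tau$ from Lemma 2 with $K=1$. After rescaling, the lemma shows that distinct points that are $(\alpha,\tau)$-regular on $(0,1/n]$ are more than $\tau/n$ apart. Such points form a countable set. By (R1) and (R2), these sets cover $\mathcal B_\lambda$ as $n$ and the rational $\alpha\in[0,\lambda]$ vary. Now let $\lambda\uparrow1$. ∎

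Theorem 2 contains Marstrand's theorem. On the set where $j<\mathrm{LID}<j+1$, the local dimension exceeds $j$. If this set had positive mass, the mass distribution principle would make its dimension exceed $j$. Theorem 2 also bounds the set when it has no mass, which is the case relevant to an adversary.

For detection, suppose that benign points have LID $j<d$. Consider a randomized attack whose output gives probability zero to every Borel set of packing dimension at most $j$. Then, almost surely, $\mathrm{LID}(\mathbf b)$ either fails to exist or is at least $j+1$. Any excess dimension in the attack, however small, costs a full unit of LID.

### 5.1 Additional Bounds for Finite Data Sets

Theorem 1 applies to counting measures, so its empirical form needs no sampling assumption.

**Corollary 1.** *Fix a finite data set, $0<\lambda<d$, a sufficiently small $\varepsilon$, and $0<\rho<R$. Accept a point $\mathbf b$ outside the data set if there are $\alpha\in(0,\lambda]$ and $1/\varepsilon\le k_0<k_1$ such that $r_{k_0}\le\rho$, $r_{k_1}>R$ and*
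$$|\widehat{\mathrm{LID}}_k(\mathbf b)-\alpha|\le\varepsilon\alpha\qquad(k_0\le k\le k_1).$$
*Then the accepted points in any ball of radius $R$ satisfy (5), with $C$ depending only on $d$ and $\lambda$.*

*Proof.* Put $S(r)=\int_0^rF_{\mathbf b}(t)\,dt/t=\sum_{r_i\le r}\ln(r/r_i)$, so that $\widehat{\mathrm{LID}}_k=k/S(r_k)$. For $r\in[\rho,R]$ and $k=F_{\mathbf b}(r)$, we have $k_0\le k<k_1$ and $r_k\le r<r_{k+1}$. Hence
$$\frac{k}{k+1}\,\widehat{\mathrm{LID}}_{k+1}\le\frac{F_{\mathbf b}(r)}{S(r)}\le\widehat{\mathrm{LID}}_k ,$$
so $F_{\mathbf b}/S=\alpha(1+O(\varepsilon))$. Since $rS'=F_{\mathbf b}$ almost everywhere, integration gives $\ln(S(r')/S(r))=\alpha\ln(r'/r)+O(\varepsilon)$ for $r\le r'\le2r$ in $[\rho,R]$. The same estimate then holds for $F_{\mathbf b}$. Thus $\mathbf b$ is $(\alpha,C\varepsilon)$-regular on $[\rho,R]$, and Theorem 1 applies. ∎

## 6 Sharpness and Discussion

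We now test the bounds against explicit distributions.

### 6.1 All Possible Dimensions of the Blind Set

**Theorem 3.** *Let $D:(0,d)\to[0,\infty)$. There is a distribution on $\mathbb R^d$ with $\dim_H\mathcal B_\lambda=D(\lambda)$ for all $\lambda\in(0,d)$ if and only if $D$ is nondecreasing and $D(\lambda)\le\lfloor\lambda\rfloor$. The same holds for $\dim_P$, and for LID in the strict sense.*

*Proof.* Necessity follows from Theorem 2 and the nesting of the blind sets.

For sufficiency, we first build a single block. Fix $\alpha\in(0,d)$, let $j=\lfloor\alpha\rfloor$, and let $K$ be a nonempty compact subset of the open unit ball of $\mathbb R^j$. Choose a smooth $h:\mathbb R^j\to[0,1]$ whose zero set is $K$. Take three independent random vectors:

- $X'$ is uniform in the unit ball of $\mathbb R^j$;
- $\xi$ is uniform in the unit ball of $\mathbb R^{d-j}$;
- $X''$ has density proportional to $|x|^{\alpha-d}$ in the unit ball of $\mathbb R^{d-j}$ if $\alpha>j$, and $X''=0$ if $\alpha=j$.

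The block is the law of $Z=(X',\,X''+h(X')\xi)$.

This law has a locally bounded density off $K\times\{0\}$. Where $h>0$, this is due to $\xi$. Near a point $(z',z'')$ with $z'\in K$ and $z''\ne0$, only values of $X''$ bounded away from zero contribute. So $F_{\mathbf b}(r)=O(r^d)$ for $\mathbf b\notin K\times\{0\}$, and $\mathrm{LID}(\mathbf b)\ge d$ if it exists.

Now let $\mathbf b=(b',0)$ with $b'\in K$. Write $(X',X'')-\mathbf b=t\omega$ with $\omega=(\omega',\omega'')$ a unit vector. For small $t$, homogeneity shows that the law of $(t,\omega)$ is the product of $c\,d(t^\alpha)$ and a probability measure on the sphere. Since $h(b')=0$ and $Dh(b')=0$, the derivative of
$$t\mapsto|Z-\mathbf b|=\big|t\omega+(0,h(b'+t\omega')\xi)\big|$$
tends to $1$ as $t\to0$, uniformly in $\omega$ and $\xi$. Also, $|Z-\mathbf b|\le r$ implies $t\le r+Cr^2$. If $t(r)$ denotes the inverse function, then $F_{\mathbf b}(r)=c\,\mathbb E[t(r)^\alpha]$ for small $r$. Differentiating under the expectation gives $\mathrm{LID}(\mathbf b)=\alpha$ in the strict sense.

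Let $\alpha_1,\alpha_2,\dots$ list the rationals in $(0,d)$ and the discontinuities of $D$. For each $i$, build a block with exponent $\alpha_i$ and a set $K_i$ of Hausdorff and packing dimension $D(\alpha_i)$. A point, a self-similar set or a cube will do. Translate the $i$-th block by $10i$ along the first axis and give it weight $2^{-i}$. For $\lambda<d$, the blind set of the mixture is the union of the translated $K_i$ with $\alpha_i\le\lambda$. Both of its dimensions equal $\sup_{\alpha_i\le\lambda}D(\alpha_i)=D(\lambda)$. ∎

Part 2 of Theorem 2 is also attained for every value $\alpha>d$. A density proportional to $|z_d|^{\alpha-d}$ on $[-1,1]^d$ has LID $\alpha$ on an open piece of the hyperplane $z_d=0$.

### 6.2 The Logarithmic Rate

**Theorem 4.** *Let $j\ge1$, $d\ge j+3$ and $j<\alpha<j+1$. There is $c>0$ such that, for every small $\varepsilon$, some distribution on $\mathbb R^d$ admits a radius $R>0$ and a compact set $K$ of points that are $(\alpha,\varepsilon)$-regular on $(0,R]$, with*
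$$\dim_HK\ge j+c/\ln(1/\varepsilon).$$

The construction is a curve of von Koch type, in the spirit of the snowflake examples of David et al. (2001). Its generator is a helix, so its ball masses hardly depend on the center. One extra coordinate then turns these masses into a power law.

*Proof.* It suffices to treat $j=1$ and $d=4$, and to obtain
$$\big|\ln\big(F_{\mathbf b}(r)/r^\alpha\big)-\text{const}\big|\le\varepsilon/2\qquad(\mathbf b\in K,\ 0<r\le R).\tag{6}$$
Indeed, take the product with Lebesgue measure on $[-2,2]^{j-1}$. By Fubini's theorem, (6) then holds on $K\times[-1,1]^{j-1}$ with exponent $\alpha+j-1$, and the dimension increases by at least $j-1$. The product can be embedded in $\mathbb R^d$ and normalized.

Put $\beta=(\alpha-1)/2\in(0,1/2)$. Constants in this proof depend only on $\alpha$.

**Step 1: One helix.** For a small $\theta>0$, let
$$\Gamma(t)=\Big(t,\ \frac{\theta}{2\pi}(e^{2\pi it}-1)\Big)\in\mathbb R\times\mathbb C,\qquad\sigma=\sqrt{1+\theta^2}.$$
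Points whose parameters differ by $t>0$ are at distance
$$q(t)=t\sqrt{1+\theta^2\Big(\frac{\sin\pi t}{\pi t}\Big)^2}.$$
Differentiation gives $|q'-1|\le C\theta^2/(1+t)$ and $|q''|\le C\theta^2\min\{t,1/t\}$. The inverse function $\ell=q^{-1}$ satisfies the same bounds. Define
$$G(x)=2\ell(\sqrt x)=2\sqrt x\,\psi(x),\qquad w(x)=\ell'(\sqrt x).$$
Then $G'(x)=w(x)x^{-1/2}$, and
$$|w(x)-1|\le C\theta^2(1+x)^{-1/2},\qquad|w'(x)|\le C\theta^2(1+x)^{-1}.$$
Also $1/\sigma\le\psi\le1$, with $\psi=1/\sigma+O(x)$ at zero and $\psi=1+O(1/x)$ at infinity.

We claim that there is $\chi:(0,\infty)\to[1/2,2]$, with $\chi=\sigma+O(x)$ at zero and $\chi=1+O(x^{-\beta/2})$ at infinity, such that
$$\int_0^xG(x-y)\,y^{\beta-1}\chi(y)\,dy=c_*x^{\alpha/2}\qquad(x>0)\tag{7}$$
for a constant $c_*>0$. We use Abel's method, writing $*$ for convolution on $(0,\infty)$. Put
$$A(x)=\frac1\pi\,(G'*x^{-1/2})(x)=\frac1\pi\int_0^1\frac{w(xv)\,dv}{\sqrt{v(1-v)}} .$$
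Then $A(0)=1/\sigma$, $A(\infty)=1$ and $A*x^{-1/2}=G$. Moreover,
$$|A'(x)|\le C\theta^2(1+x)^{-5/4}.\tag{8}$$

To see this, write $\pi A'(x)=\int_0^1w'(xv)p(v)\,dv$ with $p(v)=\sqrt{v/(1-v)}$. The bound is immediate for $x\le4$. For $x>4$, split the integral at $v_0=1-x^{-1/2}$. The part over $[v_0,1]$ is $O(\theta^2x^{-5/4})$. Integration by parts, with antiderivative $(w(xv)-1)/x$, bounds the rest by
$$\frac{C\theta^2}{x}\Big(x^{-1/2}p(v_0)+\int_0^{1/2}(xv)^{-1/4}v^{-1/2}\,dv\Big)\le C\theta^2x^{-5/4}.$$

For $0<s<1$, let $\mathcal X_s$ be the space of measurable functions with finite norm $\sup_xx^{1-s}|k(x)|$. By (8), the operator $k\mapsto A'*k$ has norm at most $C_s\theta^2$ on $\mathcal X_s$, as one sees by splitting the convolution at $x/2$. Fix $\theta$ so small that these norms are small for both $s=\beta$ and $s=\beta/2$. A Neumann series then solves
$$k/\sigma+A'*k=x^{\beta-1}\tag{9}$$
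with $k=x^{\beta-1}\chi$ and $1/2\le\chi\le2$. The equation itself gives $\chi=\sigma+O(x)$.

The function $k-x^{\beta-1}$ solves the same equation with right side $x^{\beta-1}\int_0^\infty A'-A'*x^{\beta-1}$. Splitting at $x/2$ again shows that this right side is $O(x^{\beta-1}(1+x)^{-1/4})$. It therefore lies in $\mathcal X_\beta\cap\mathcal X_{\beta/2}$, and its Neumann series converges in both spaces. Hence $\chi=1+O(x^{-\beta/2})$.

Integrating (9) gives $A*k=x^\beta/\beta$. Convolving with $x^{-1/2}$ gives (7).

**Step 2: The iterated helix.** Let $N$ be a large integer and put $\rho=q(1/N)$, so that $N\rho=\sigma+O(N^{-2})$. Let $Q$ be the rotation by $2\pi/N$ about the first axis. Choose a rotation $Q_0$ with $\rho Q_0e_1=\Gamma(1/N)$. The similarities
$$S_m(z)=\Gamma(m/N)+\rho\,Q^mQ_0z\qquad(0\le m<N)$$
map $0$ to $\Gamma(m/N)$ and $e_1$ to $\Gamma((m+1)/N)$. By the contraction principle, there is a continuous curve $\gamma:[0,1]\to\mathbb R^3$ from $0$ to $e_1$ such that $\gamma((m+u)/N)=S_m\gamma(u)$ for $u\in[0,1]$. It satisfies $|\gamma-\Gamma|\le C/N$. Let $\nu$ be the image of Lebesgue measure under $\gamma$.

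We have $\Gamma(i+u)=ie_1+\Gamma(u)$ for integers $i$, and $\|Q^i-I\|\le C|i|/N$. Comparing $S_{m+i}\Gamma(u)$ with $S_m\Gamma(i+u)$, and summing over the $|i|$ intervening edges, gives
$$|\gamma((m+u')/N)-S_m\Gamma(u')|\le C\rho\,(1+u'^2)/N$$
for all real $u'$ with $(m+u')/N\in[0,1]$. Hence, with $\Delta=N|t-t'|$,
$$|\gamma(t)-\gamma(t')|=\rho\,\big(q(\Delta)+O((1+\Delta^2)/N)\big).$$
Together with $|\gamma-\Gamma|\le C/N$, this yields
$$|\gamma(t)-\gamma(t')|\ \begin{cases}\le C\rho N^{-3/4}&\text{if }\Delta<N^{-3/4},\\ =\rho\,q(\Delta)(1+O(N^{-1/4}))&\text{if }N^{-3/4}\le\Delta\le N^{3/4},\\ \ge N^{-1/4}/2&\text{if }\Delta>N^{3/4}.\end{cases}\tag{10}$$

Let $T$ be the set of numbers in $[0,1]$ whose base-$N$ digits all lie in $[N^{3/4},N-1-N^{3/4}]$. Then $T\subset[N^{-1/4},1-N^{-1/4}]$. For $t\in T$ and $\rho^{3/2}\le r<\rho^{1/2}$, (10) gives
$$\nu(B(\gamma(t),r))=\frac2N\,\ell(r/\rho)\,(1+O(N^{-1/4})).\tag{11}$$
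Write $t=(m+u)/N$ with $u\in T$. By (10), parameters outside $[m/N,(m+1)/N]$ are mapped to distance at least $\rho N^{-1/4}/2>\rho^{3/2}$ from $\gamma(t)$. So we have the exact identity
$$\nu(B(\gamma(t),\rho r))=\nu(B(\gamma(u),r))/N\qquad(r<\rho^{1/2}).\tag{12}$$

The same separation shows that $\gamma(T)$ is self-similar with $N'=N-O(N^{3/4})$ disjoint pieces of ratio $\rho$. Its Hausdorff dimension is therefore $\ln N'/\ln(1/\rho)$ (Falconer, 2004). Since $N'\rho\to\sigma>1$,
$$\dim_H\gamma(T)\ge1+c/\ln N.\tag{13}$$

**Step 3: The extra coordinate.** On $[\rho^3,\rho)$ define
$$\tilde\psi(x)=\psi(x/\rho^2)/(N\rho),\qquad\tilde\chi(x)=\chi(x/\rho^2).\tag{14}$$
Extend both functions to $(0,\rho)$ by $\tilde\psi(\rho^2x)=\tilde\psi(x)/(N\rho)$ and $\tilde\chi(\rho^2x)=N\rho\,\tilde\chi(x)$. By (11) and (12),
$$\nu(B(\gamma(t),r))=2r\,\tilde\psi(r^2)\,(1+O(N^{-1/4}))\qquad(t\in T,\ 0<r<\rho^{1/2}).$$
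The errors do not accumulate across scales, because (12) is exact.

Let $\kappa$ be the image of $y^{\beta-1}\tilde\chi(y)\,dy$ on $(0,\rho)$ under $y\mapsto\sqrt y$. It is finite, since $\tilde\chi\le2^{i+1}$ on $[\rho^{2i+3},\rho^{2i+1})$. Put $\mu=\nu\otimes\kappa$ and $K=\gamma(T)\times\{0\}$. For $\mathbf b\in K$ and $r^2<\rho$, we have $F_{\mathbf b}(r)=\Phi(r^2)(1+O(N^{-1/4}))$, where
$$\Phi(x)=\int_0^x2\sqrt{x-y}\;\tilde\psi(x-y)\,y^{\beta-1}\tilde\chi(y)\,dy .$$
Since $\Phi(\rho^2x)=\rho^\alpha\Phi(x)$, it suffices to estimate $\Phi$ on $[\rho^3,\rho)$.

By the asymptotics of $\psi$ and $\chi$ at zero and infinity, the formulas (14) remain valid on $[\rho^{7/2},\rho)$ up to a factor $1+O(N^{-\beta/4})$. We may therefore use them wherever both $y$ and $x-y$ are at least $\rho^{1/2}x$. The two remaining ranges contribute $O(\rho^{\beta/2}x^{\alpha/2})$, both before and after this substitution. This follows from $\tilde\psi\le1$ and the bound on $\tilde\chi$ above. Hence (7), rescaled by $\rho^2$, gives
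$$\Phi(x)=\frac{c_*}{N\rho}\,x^{\alpha/2}\,(1+O(N^{-\beta/4})).$$
Taking $N=\lceil(C/\varepsilon)^{4/\beta}\rceil$ proves (6), and (13) gives the dimension bound. ∎

### 6.3 Scope of the Results

Theorems 1 and 4 determine the order of the excess dimension for non-integer thresholds $1<\lambda<d-2$. We do not claim that the rate is optimal for other thresholds, or in the range (H).

Our constants depend on $d$ and $\lambda$, and they are not explicit because Lemma 2 uses compactness. Corollary 1 is thus a scaling law and does not give a numerical certificate for a particular data set. It also requires the estimates to be stable over a range of neighborhood sizes, so it does not cover a detector that uses a single $k$. Finally, a blind set of small dimension may still contain points that an optimizer can find.

## 7 Conclusions

We asked how many positions an adversary can choose from while keeping LID below a threshold. For every distribution, these positions form a set whose dimension is at most the integer part of the threshold, and every nondecreasing profile under this staircase occurs. The integer part arises because a second-moment matrix with trace below $j+1$ has at most $j$ eigenvalues as large as one. The bound persists for finite data and approximate power laws, with a logarithmic correction that cannot be improved in general.
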